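# Learning Probabilistic Filters on the Torus: How Large Must the Ensemble Summary Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the end-to-end ensemble filter of Bach, Baptista, Bröcker, Chen and Stuart (2026), particles interact only through a summary of the forecast ensemble, computed before the new observation is read. The accompanying theory assumes that the Bayesian analysis step is realizable. We study how large such a summary must be, for models on the $d$-dimensional torus with nondegenerate Gaussian noise and a smooth observation map.

In the doubling-angle model, a continuous mean-field filter that is exact for $J$ steps needs at least $J-1$ real summary coordinates, and $2J-1$ suffice. Realizability therefore fails at every fixed width.

For approximate filtering, a summary of $b$ bits gives a mean-field excess energy score $O(\exp(-cb^{\alpha}))$ uniformly in time, where $\alpha=(d+2)/(2d+2)$. For phase tracking with a Diophantine noise covariance, we prove a lower bound with the same exponent at every ensemble size. In the doubling-angle model, the exponent $3/4$ is optimal among time-uniform bounds for almost every level of state noise. The lower bounds place no limit on the information stored in the particles.

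**Keywords:** data assimilation, ensemble filter, realizability, energy score, metric entropy

## 1 Introduction

An *ensemble filter* represents the conditional law of a hidden state by a set of particles. In many such filters, the analysis step first computes a *summary* of the forecast ensemble. Each particle then moves according to its own position, its simulated observation, the new observation and the summary. We call these filters *pooled*. The summary is a gain matrix in the ensemble Kalman filter and a vector of map coefficients in the stochastic map filter. In the end-to-end architecture of Bach et al. (2026, Section 3.3), it is the output of a set transformer.

Bach et al. (2026, Sections 3.1–3.2) show that minimizing a strictly proper score recovers the Bayesian filter, and they identify the long-time limit of the objective. Both results assume that the model class contains the Bayesian analysis operator. We ask whether a pooled class can satisfy this assumption and, if not, how close it can come.

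A small summary does not force a small memory. In the mean-field limit the particles carry an entire probability law from one step to the next, so lower bounds for finite-dimensional or finite-state filters do not apply. Our starting point is that, once the summary is fixed, the analysis step acts on the forecast law as a Markov operator. We show that on the torus this forces the summary to determine the predictive law of the next observation.

Subsection 1.1 reviews related work and Subsection 1.2 fixes notation. Subsection 1.3 lists our contributions, and Subsection 1.4 gives two examples.

### 1.1 Literature Review

#### 1.1.1 Ensemble filters and learned summaries

Calvello et al. (2025) survey mean-field ensemble Kalman methods. Spantini et al. (2022) develop nonlinear transport updates, and Jorgensen et al. (2026) quantify their convergence to the mean-field limit. Transformer summaries are used by Bach et al. (2025, 2026), and Fan et al. (2026) train one filter across many systems.

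Wagstaff et al. (2019) bound the width needed to represent set functions by continuous sum pooling. Bansal et al. (2026) bound the information that a summary needs in static posterior estimation. In those problems the output is decoded from the summary, whereas ours also depends on every particle.

#### 1.1.2 Filters with limited memory

Exact finite-dimensional filters are exceptional (Sawitzki, 1981; Hazewinkel et al., 1983). Filter stability supports finite-window approximations (Kara and Yüksel, 2022) and time-uniform recurrent approximations (Bishop and Bonilla, 2023). Pan et al. (2024) compute the metric entropy of classes of fading-memory systems, and Feng and Meng (2026) give state-count bounds for a binary hidden Markov model.

In our setting, there are two standard ways to reach accuracy $e^{-L}$. Storing a window of observations takes $O(L^2)$ bits, and truncating a Fourier series takes $O(L^{1+d/2})$ bits. Our bound, $O(L^{2-2/(d+2)})$, improves on both in every dimension.

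#### 1.1.3 Sources of the methods

The obstruction in Section 3 is a data-processing argument in the spirit of Blackwell (1953). Filter stability in Hilbert's projective metric is due to Atar and Zeitouni (1997) and Le Gland and Oudjane (2004), building on Birkhoff (1957). Covering a set by means of products of singular values is familiar from attractor dimension estimates (Douady and Oesterlé, 1980). Combining Taylor approximation with algebraic counting follows Yomdin (1987).

### 1.2 Notation

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify measures with their densities. Fourier coefficients are $\hat u(k)=\int u(v)e^{-2\pi ik\cdot v}dv$, the first unit vector is $\mathbf e$, and $\|\cdot\|_1$ is the total variation norm. Positive constants $c,C$ may change from line to line. They depend only on the model, including its dimension, and so does the meaning of "large". Throughout,
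$$\alpha=\frac{d+2}{2d+2}.$$

### 1.3 Contributions and Overview

All results concern pooled filters for the torus models of Section 2.

1. **Failure of realizability.** In the doubling-angle model, the least summary dimension of a continuous mean-field filter that is exact through time $J$ lies between $J-1$ and $2J-1$ (Theorem 5).

2. **A general upper bound.** A $b$-bit mean-field filter achieves excess score $C\exp(-cb^\alpha)$ at all times (Theorem 6).

3. **Lower bounds at every ensemble size.** For phase tracking with a Diophantine covariance, the exponent $\alpha$ is optimal at all horizons $J\ge b$. For the doubling-angle model and almost every level of state noise, the cumulative excess over such horizons is at least $\exp(-Cb^{3/4}\log b)$ for large $b$ (Theorem 8).

4. **The cost of learning the whole operator.** For phase observations, approximating the analysis step on all possible forecasts has the strictly smaller optimal exponent $2/(d+2)$ (Theorem 10).

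Section 2 gives the background. Section 3 treats exact recovery, Section 4 treats approximation, and Section 5 concludes. The appendices contain the auxiliary estimates.

### 1.4 Two Illustrative Examples

Consider a linear–Gaussian model on $\mathbb R^d$, started at its steady-state filtering covariance. The update $v=\hat v+K(y-\hat y)$ with the constant Kalman gain is exact in the mean-field limit. It needs no summary at all, although the filter takes a continuum of values. Counting the states of a filter therefore does not, by itself, bound the size of the summary.

The doubling-angle model behaves differently. For it, Bach et al. (2026) use 128 summary coordinates, train over 60 steps and test over 200. By Theorem 5, a continuous mean-field filter of this width can be exact through step 64, but cannot be exact through step 130.

## 2 Background

We describe the models in Subsection 2.1, the filters in Subsection 2.2 and the objective in Subsection 2.3.

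### 2.1 The Filtering Problem

Let $v_0^\dagger\sim\pi_0$ and
$$v^\dagger_{j+1}=\Psi(v^\dagger_j)+\xi_j \pmod 1,\qquad y_{j+1}=h(v^\dagger_{j+1})+\eta_{j+1}. \tag{2.1}$$
The initial state and the noises $\xi_j\sim\mathsf N(0,\Sigma)$ and $\eta_j\sim\mathsf N(0,\gamma^2I)$ are mutually independent. We assume that $\Sigma$ is positive definite, $\gamma>0$, $\Psi:\mathbb T^d\to\mathbb T^d$ is Borel, and $h:\mathbb T^d\to\mathbb R^{d_y}$ is smooth.

Let $\varphi$ be the density of $\xi_j$ modulo 1. Its Fourier coefficients are $\lambda_k=\exp(-2\pi^2k^\top\Sigma k)$, and $\kappa\le\varphi\le\kappa^{-1}$ for some $\kappa\in(0,1)$. Let $g_y(v)$ be the density of $\mathsf N(h(v),\gamma^2I)$ at $y$. Define
$$\mathsf P\mu=\varphi*\Psi_\#\mu,\qquad Z_p(y)=\int g_yp,\qquad \mathsf B_yp=\frac{g_yp}{Z_p(y)},\qquad \mathsf F_y=\mathsf P\mathsf B_y .$$
The true forecast is $p_j=\mathsf P\pi_{j-1}$, and the filtering distribution is $\pi_j=\mathsf B_{y_j}p_j$. Given the earlier observations, $y_j$ has density $Z_{p_j}$. We write $\mathsf Qp$ for the joint law with density $p(v)g_y(v)$.

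Every forecast belongs to
$$\mathcal S=\{\varphi*\nu:\ \nu\text{ a probability measure on }\mathbb T^d\}.$$
This set is convex and compact in the uniform norm. Its members take values in $[\kappa,\kappa^{-1}]$, and their derivatives of each order are uniformly bounded.

**Definition 1 (Two models).** The *doubling-angle model* has $d=1$, $\Psi(v)=2v$, $h(v)=\cos2\pi v$, $\Sigma=\sigma^2$ and uniform $\pi_0$. The *phase-tracking model* has $\Psi(v)=v$, $h(v)=(\cos2\pi v_l,\sin2\pi v_l)_{l\le d}$ and arbitrary $\pi_0$. Its covariance is *Diophantine* if
$$|k^\top\Sigma\mathbf e|\ge c|k|^{-d}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}. \tag{2.2}$$

Condition (2.2) always holds when $d=1$. By the Borel–Cantelli lemma, it holds for almost every $\Sigma$ in every dimension.

### 2.2 Pooled Filters

**Definition 2 (Pooled filter).** A *rule* is a Borel map $\mathfrak B(\hat v,\hat y;y)\in\mathbb T^d$. A *pooled filter* consists of a Borel map $f$ from joint state–observation laws to a set $\mathcal F$, and a Borel family of rules $(\mathfrak B_z)_{z\in\mathcal F}$. It outputs
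$$q_j=\mathfrak B_{f(\rho_j)}(\cdot,\cdot\,;y_j)_\#\rho_j .$$
In the mean-field case $N=\infty$, we take $q_0=\pi_0$ and $\rho_j=\mathsf Q\mathsf Pq_{j-1}$. For $N<\infty$, $\rho_j$ is the empirical law of the pairs $(\hat v,\hat y)$ obtained by passing the $N$ particles through (2.1) with fresh independent noises. These noises and the initial ensemble are independent of the true trajectory and its observations.

The filter has *$b$ bits* if $|\mathcal F|\le2^b$. It is *continuous of width $m$* if $\mathcal F=\mathbb R^m$, the map $p\mapsto f(\mathsf Qp)$ is continuous on $\mathcal S$, and $\mathfrak B_z(\hat v,\hat y;y)$ is continuous in $(y,z)$ for each $(\hat v,\hat y)$.

Under any law $\mathsf Qp$, the residual $\hat y-h(\hat v)$ has law $\mathsf N(0,\gamma^2I)$. A rule can use it as a random seed to sample from any prescribed law that depends measurably on $(y,z)$. We call such a rule a *sampling rule*.

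### 2.3 The Energy Score

Embed $\mathbb T^d$ in $\mathbb R^{2d}$ as a product of unit circles, and let $|v-v'|$ be the chordal distance. We use the energy score with exponent one for this distance. If the truth has law $\nu$, reporting $\mu$ instead of $\nu$ raises the expected score by
$$\|\mu-\nu\|_E^2=-\tfrac12\iint|v-v'|\,(\mu-\nu)(dv)\,(\mu-\nu)(dv').$$
The population objective thus exceeds its Bayesian value by
$$\mathcal E_J=\frac1J\sum_{j=1}^J\mathcal D_j,\qquad \mathcal D_j=\mathbb E\|q_j-\pi_j\|_E^2 .$$

Up to a constant factor, $\|\mu-\nu\|_E$ is the distance between the characteristic functions in $L^2(\mathbb R^{2d},|\omega|^{-2d-1}d\omega)$ (Székely and Rizzo, 2013). It is therefore a Hilbert norm. For smooth $\phi$,
$$\|\mu-\nu\|_E\le C\|\mu-\nu\|_1,\qquad \Big|\int\phi\,d(\mu-\nu)\Big|\le C\|\phi\|_{C^{d+1}}\|\mu-\nu\|_E. \tag{2.3}$$
The first inequality follows from the definition. For the second, extend $\phi$ to a compactly supported function on $\mathbb R^{2d}$ whose $H^{d+1}$ norm is at most $C\|\phi\|_{C^{d+1}}$. Then apply Fourier inversion and Cauchy–Schwarz.

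## 3 What the Summary Must Determine

Subsection 3.1 shows that a single rule can serve only forecasts with nearly equal observation laws. Subsection 3.2 connects this with the objective, and Subsection 3.3 applies it to realizability.

### 3.1 One Rule Applied to Two Forecasts

For a rule $\mathfrak B$, put
$$\mathsf K_yp=\mathfrak B(\cdot,\cdot\,;y)_\#\mathsf Qp,\qquad \operatorname{err}(\mathfrak B,p)=\int\|\mathsf K_yp-\mathsf B_yp\|_E\,Z_p(y)\,dy .$$
The operator $\mathsf K_y$ is linear and positive, and it preserves mass. We say that a complex polynomial on $\mathbb R^{d_y}$ has *order* $\ell\ge1$ if its degree is at most $\ell$ and the moduli of its coefficients sum to at most $3^\ell$.

**Proposition 3.** *Let $p,p'\in\mathcal S$, and suppose that one rule has error at most $\delta$ on both. Then*
$$\|Z_p-Z_{p'}\|_1\le C\delta^{1/(4d+4)}. \tag{3.1}$$
*Moreover, for every polynomial $\Pi$ of order $\ell$,*
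$$\Big|\int\Pi(h)\,(p-p')\Big|\le(C\ell)^\ell\,\delta^{1/(8d+8)}. \tag{3.2}$$

**Proof.** We may assume $\delta\le1$. The ratio $p'/p$ is $C$-Lipschitz and attains its maximum $r\in[1,\kappa^{-2}]$ at some point $v_*$. Since $p'\le rp$, positivity gives
$$\mathsf K_yp'\le r\,\mathsf K_yp. \tag{3.3}$$

For $s\in(0,1]$, choose a smooth $\chi\ge0$ of integral one, supported within distance $s$ of $v_*$, with $\|\chi\|_{C^{d+1}}\le Cs^{-2d-1}$. The nonnegative function $\phi=\chi Z_p(y)/g_y$ has $C^{d+1}$ norm at most $Ce^{C|y|}s^{-2d-1}$. Set
$$\delta(y)=\|\mathsf K_yp-\mathsf B_yp\|_E+\|\mathsf K_yp'-\mathsf B_yp'\|_E.$$
Integrating $\phi$ against (3.3) and using (2.3) yields
$$\frac{Z_p(y)}{Z_{p'}(y)}\int\chi p'\le r\int\chi p+Ce^{C|y|}s^{-2d-1}\delta(y).$$
We have $\int\chi p'\ge(r-Cs)\int\chi p$, $\int\chi p\ge\kappa$ and $\kappa^2\le Z_p/Z_{p'}\le\kappa^{-2}$. Hence
$$(Z_p-Z_{p'})_+\le C\big(s+e^{C|y|}s^{-2d-1}\delta(y)\big)Z_{p'} .$$
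The left side integrates to $\frac12\|Z_p-Z_{p'}\|_1$. The function $\delta(y)$ is bounded, $\int\delta(y)Z_{p'}\le C\delta$, and $Z_{p'}$ has Gaussian tails. By Cauchy–Schwarz, the right side integrates to at most $C(s+s^{-2d-1}\delta^{1/2})$. Taking $s=\delta^{1/(4d+4)}$, or letting $s\to0$ if $\delta=0$, proves (3.1).

Let $\eta,\eta'$ be independent with law $\mathsf N(0,\gamma^2I)$, and put $\tilde\Pi(y)=\mathbb E\,\Pi(y+i\eta')$. Every nonconstant monomial in $\eta+i\eta'$ has mean zero, so $\mathbb E\,\tilde\Pi(x+\eta)=\Pi(x)$. The left side of (3.2) is therefore
$$\Big|\int\tilde\Pi\,(Z_p-Z_{p'})\Big|\le\Big(\int|\tilde\Pi|^2(Z_p+Z_{p'})\Big)^{1/2}\|Z_p-Z_{p'}\|_1^{1/2}.$$
Gaussian moment bounds show that the first factor is at most $(C\ell)^\ell$. ∎

The proof uses a bounded likelihood ratio. Distinct Gaussians with equal covariance have an unbounded ratio, which explains the Kalman example in Subsection 1.4.

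### 3.2 From the Objective to Individual Rules

**Lemma 4.** *Suppose that $\Psi$ is smooth. Let $j\ge2$, $z=f(\rho_j)$ and $\varepsilon^2=\mathcal D_{j-1}+\mathcal D_j$. Every mean-field pooled filter satisfies $\mathbb E\operatorname{err}(\mathfrak B_z,p_j)\le C\varepsilon$. Every $b$-bit filter, with any $N\le\infty$, satisfies*
$$\mathbb E\operatorname{err}(\mathfrak B_z,p_j)\le C\sqrt{1+b}\;\varepsilon^{1/6}.$$

**Proof.** Write $\mathsf K^z$ for the operator of $\mathfrak B_z$ at $y_j$. The summary $z$ is determined by the earlier observations and the particle randomness. Given these, $y_j$ has density $Z_{p_j}$. The expected error therefore equals $\mathbb E\|\mathsf K^zp_j-\pi_j\|_E$, which is at most
$$\mathbb E\|\mathsf K^z\mathsf P(\pi_{j-1}-q_{j-1})\|_E+\mathbb E\|\mathsf K^z\mathsf Pq_{j-1}-q_j\|_E+\mathbb E\|q_j-\pi_j\|_E .$$
Applying (2.3) to $u\mapsto\varphi(v-\Psi(u))$ gives $\|\mathsf P(\mu-\nu)\|_1\le C\|\mu-\nu\|_E$. Since $\mathsf K^z$ does not increase total variation, the first term is at most $C\varepsilon$. The third is at most $\varepsilon$, and the second vanishes when $N=\infty$.

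Let $N<\infty$, and condition on $y_j$ and the ensemble at time $j-1$. For each fixed rule, the difference in the second term is an average of $N$ independent, centered, bounded Hilbert-valued variables. Its norm has mean at most $CN^{-1/2}$. By the bounded differences inequality, the norm is sub-Gaussian about its mean with variance proxy $C/N$. Taking the maximum over the rules bounds the second term by $C\sqrt{(1+b)/N}$.

It remains to compare $N$ with $\varepsilon$. The event $|y_j|\le1$ has probability at least $c$, and on it $\pi_j\le C$. Take a smooth bump $0\le\phi\le1$ of radius $cN^{-1/d}$ that equals one at a particle. Then $\int\phi\,d(q_j-\pi_j)\ge1/(2N)$ and $\|\phi\|_{C^{d+1}}\le CN^2$. By (2.3), $\varepsilon\ge cN^{-3}$, so $N^{-1/2}\le C\varepsilon^{1/6}$. Since $\varepsilon$ is bounded, the claim follows. ∎

### 3.3 Exact Recovery

**Theorem 5.** *Consider the doubling-angle model with any $\sigma,\gamma>0$, and let $J\ge2$. If a continuous mean-field pooled filter of width $m$ has $\mathcal E_J=0$, then $m\ge J-1$. There is such a filter of width $2J-1$.*

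In particular, no continuous pooled filter of finite width realizes the Bayesian analysis operator in this model.

**Proof.**

*Step 1: Necessity.* If $\mathcal E_J=0$, then for Lebesgue-almost every history,
$$\mathfrak B_{f(\mathsf Qp_J)}(\cdot,\cdot\,;y_J)_\#\mathsf Qp_J=\mathsf B_{y_J}p_J .$$
Both sides are weakly continuous in the history, by dominated convergence. The identity therefore holds for every history.

Suppose that two histories give the same value of $f(\mathsf Qp_J)$. One rule then has zero error on both forecasts. The function $\cos2\pi kv$ is a polynomial of order $k$ in $h$, so (3.2) shows that the two forecasts have the same cosine coefficients. They are even, and hence equal.

By Lemma 13 in Appendix B, the map $(y_1,\dots,y_{J-1})\mapsto p_J$ is injective on some nonempty open set. On that set, $f(\mathsf Qp_J)$ is a continuous injection into $\mathbb R^m$. Invariance of domain gives $m\ge J-1$.

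*Step 2: Sufficiency.* As $|y|\to\infty$, the law $\mathsf B_yp$ concentrates at $0$ or $1/2$, and $\Psi$ sends both points to $0$. Thus $\mathsf F_yp\to\varphi$ uniformly over $p\in\mathcal S$. Consequently, the set $\mathcal R$ of densities obtained from $1$ or $\varphi$ by at most $J-1$ updates $\mathsf F_y$ is compact.

The set $\mathcal R$ is a finite union of smooth images of spaces $\mathbb R^i$ with $i\le J-1$. Its Hausdorff dimension, and hence its topological dimension, is at most $J-1$. A compact metric space of dimension at most $k$ embeds in $\mathbb R^{2k+1}$ (Hurewicz and Wallman, 1941). Let $\iota:\mathcal R\to\mathbb R^{2J-1}$ be an embedding.

By Tietze's theorem, $\iota$ extends to a weakly continuous map on all laws on $\mathbb T$. Let $f$ apply this extension to the state marginal. A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously with values in that convex set (Dugundji, 1951). So $\iota^{-1}$ extends to a continuous map $z\mapsto p^z\in\mathcal S$.

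Let $\mathfrak B_z$ transform its Gaussian seed to a uniform variable and apply the quantile function of $\mathsf B_yp^z$ on $[0,1]$. This rule is continuous in $(y,z)$ because the density is positive. Induction gives $q_j=\pi_j$ for $j\le J$. ∎

## 4 The Optimal Size of an Approximate Summary

Subsection 4.1 constructs a filter and Subsection 4.2 proves the lower bounds. Subsection 4.3 compares these with approximation of the whole analysis operator.

### 4.1 A Time-Uniform Upper Bound

For positive continuous functions, Hilbert's projective metric is
$$\mathsf H(p,p')=\log\sup(p/p')+\log\sup(p'/p).$$
It is unchanged by $\mathsf B_y$. A kernel with values in $[\kappa,\kappa^{-1}]$ contracts it by the factor $\theta=(1-\kappa^2)/(1+\kappa^2)$ (Birkhoff, 1957; Le Gland and Oudjane, 2004). Hence
$$\mathsf H(\mathsf F_yp,\mathsf F_{y'}p')\le\theta\,\mathsf H(p,p')+C|y-y'|. \tag{4.1}$$
For probability densities, $\|p-p'\|_1\le C\mathsf H(p,p')$. On $\mathcal S$, we also have $\mathsf H(p,p')\le C\|p-p'\|_\infty$.

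**Theorem 6.** *For every model in Subsection 2.1 and every $b\ge1$, there is a $b$-bit mean-field pooled filter with*
$$\sup_{j\ge1}\mathcal D_j\le C\exp(-cb^\alpha).$$

The idea is that $t$ consecutive updates compress the earlier past to about $t$ dimensions, up to an error $\exp(-ct^{1+2/d})$.

**Proof.** We may assume that $b$ is large. For large $L$, let $\mathcal A$ be the set of forecasts obtained from $p_1$ by any finite number of updates with $|y|\le L$, including no updates.

*Step 1: Products of updates.* Let $\mathcal H=H^d(\mathbb T^d)$. This space embeds in $L^\infty$ and contains $\mathcal S$ as a bounded set. Define the linear operators
$$U_yp=\mathsf P(g_yp)\Big/\int g_y .$$
For every $y$, we have $|\widehat{U_yp}(k)|\le\lambda_k\|p\|_\infty$. Truncating the Fourier series shows that their singular values on $\mathcal H$ satisfy $s_i(U_y)\le C\exp(-ci^{2/d})$.

Horn's inequality states that $\prod_{i\le t}s_i(AB)\le\prod_{i\le t}s_i(A)s_i(B)$ for compact operators (Horn, 1950). For $U=U_{y_t}\cdots U_{y_1}$, it gives
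$$s_t(U)\le\Big(\prod_{i\le t}s_i(U)\Big)^{1/t}\le C^t\exp(-ct^{1+2/d}). \tag{4.2}$$
Also $\|U\|\le C^t$. If $p\in\mathcal S$, then $U_yp$ is $\mathsf F_yp$ times a number that is at least $\kappa$. Therefore $Up\ge\kappa^{t+1}$ pointwise.

*Step 2: A net for $\mathcal A$.* Put $t=\lceil C_1L^{d/(d+2)}\rceil$, with $C_1$ a large constant. Round the last $t$ observations of a history, or all of them if there are fewer, to a grid of mesh $ce^{-L}$. By (4.1), this moves the forecast by at most $e^{-L}/4$ in $\mathsf H$. There are at most $e^{CtL}$ rounded strings, and they already account for histories of length at most $t$.

For a longer history, the rounded forecast is the normalization of $Up$, where $p\in\mathcal S$ and $U$ is determined by the string. By (4.2), $U\mathcal S$ lies within $C^t\exp(-ct^{1+2/d})$ of a ball of radius $C^t$ in a subspace of dimension at most $t$. For large $C_1$, it can thus be covered by $e^{Ct(t+L)}$ sets of uniform diameter at most $\kappa^{t+1}e^{-L}/4$. The pointwise lower bound makes the $\mathsf H$-diameter of each such subset of $U\mathcal S$ at most $e^{-L}/2$.

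Since $t\le L$, it follows that $\mathcal A$ has an $e^{-L}$-net $\{p^z\}_{z\in\mathcal F}\subset\mathcal A$ with
$$\log_2|\mathcal F|\le CtL\le CL^{1/\alpha}.$$

*Step 3: The filter.* Let $f$ select the net point nearest to the state marginal, with an arbitrary fixed choice when that marginal is outside $\mathcal S$. Let $\mathfrak B_z$ sample from $\mathsf B_{\bar y}p^z$, where $\bar y$ is the projection of $y$ onto the ball of radius $L$. By induction, every forecast $\mathsf Pq_{j-1}$ lies in $\mathcal A$.

Put $H_j=\mathsf H(\mathsf Pq_{j-1},p_j)$. Then $H_1=0$. Since $\mathcal S$ has bounded $\mathsf H$-diameter, (4.1) gives
$$H_{j+1}\le\theta(H_j+e^{-L})+C\,\mathbf 1\{|y_j|>L\}.$$
Because $\mathbb P(|y_j|>L)\le Ce^{-L}$, we obtain $\sup_j\mathbb EH_j\le Ce^{-L}$. Consequently $\mathcal D_j\le C\,\mathbb E\|q_j-\pi_j\|_1\le Ce^{-L}$. Take $L=cb^\alpha$. ∎

### 4.2 Lower Bounds

Fix $T\le n+2$ and polynomials $\Pi_1,\dots,\Pi_n$ of order $dn$ with $|\Pi_k\circ h|\le1$. For $p\in\mathcal S$, define
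$$G_p(y_1,\dots,y_T)=\Big(\int\Pi_k(h)\;\mathsf F_{y_T}\cdots\mathsf F_{y_1}p\Big)_{k\le n}.$$
Each component is a weighted average over state paths. The weight is $\exp(\gamma^{-2}\sum_ty_t\cdot h(v_t))$ times a positive measure that does not depend on $y$. For complex $y$ with $|y|_\infty\le2n^{-2}$, the exponential is $1+O(1/n)$. So for large $n$, the components of $G_p$ are holomorphic there and bounded by 2.

Call $p$ *$(n,L)$-regular* if, at some complex point with $|y|_\infty\le n^{-5}$, an $n\times n$ minor of the Jacobian $DG_p$ has modulus at least $e^{-nL}$.

**Proposition 7.** *Let $n$ be large, $n\log n\le L\le n^4/3$ and $j>T$. Suppose that $p_{j-T}$ is almost surely $(n,L)$-regular. Then every family of at most $e^{nL}$ rules satisfies*
$$\mathbb E\min_z\operatorname{err}(\mathfrak B_z,p_j)\ge e^{-CL}.$$

**Proof.** Put $\delta=e^{-C_2L}$. For each rule that has error at most $\delta$ on some member of $\mathcal S$, choose one such member $p^z$. Let $\mathcal W$ be the set of vectors $(\int\Pi_k(h)p^z)_{k\le n}$. If $C_2$ is large enough, (3.2) shows that
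$$\min_z\operatorname{err}(\mathfrak B_z,p_j)\le\delta\quad\Longrightarrow\quad \operatorname{dist}_\infty\big(G_{p_{j-T}}(y_{j-T},\dots,y_{j-1}),\mathcal W\big)<e^{-45L}.$$

Condition on the observations before time $j-T$. The rescaled map $y\mapsto G_{p_{j-T}}(n^{-2}y)$ satisfies the hypotheses of Lemma 11 in Appendix A, with $3L$ in place of $L$. The inequality on the right therefore fails on at least half of the real cube $|y|_\infty\le n^{-5}$.

On this cube, the conditional density of the $T$ observations is at least $c^T$. So the minimum error exceeds $\delta$ with probability at least $e^{-Cn\log n}\ge e^{-CL}$. ∎

**Theorem 8.** *The following bounds hold for all large $b$, every $b$-bit pooled filter, every ensemble size $N\le\infty$ and every horizon $J\ge b$.*

1. *In the phase-tracking model with Diophantine covariance,*
$$\mathcal E_J\ge\exp(-Cb^\alpha).$$
2. *In the doubling-angle model, for every $\gamma>0$ and Lebesgue-almost every $\sigma>0$,*
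$$J\,\mathcal E_J\ge\exp(-Cb^{3/4}\log b).$$

*The constants and the threshold for $b$ depend only on the model.*

**Proof.** For part 1, let $\ell=\lceil b^{1/(2d+2)}\rceil$ and $n=\ell^d$. By Lemma 12, every $p\in\mathcal S$ is $(n,L)$-regular with $T=n+2$ and $L=C\ell^{d+2}$. Taking $C\ge1$, we have $e^{nL}\ge2^b$. Proposition 7 shows that any $2^b$ rules satisfy
$$\mathbb E\min_z\operatorname{err}(\mathfrak B_z,p_j)\ge\exp(-Cb^\alpha),\qquad j\ge n+3. \tag{4.3}$$
Lemma 4 then gives $\mathcal D_{j-1}+\mathcal D_j\ge\exp(-Cb^\alpha)$ for these $j$. When $J\ge b$ and $b$ is large, they include at least half of the times up to $J$. Summing proves part 1.

For part 2, let $n$ be the least integer with $(n\log n)^4\ge b$. By Lemma 14, $p_1=1$ is $(n,L)$-regular with $T=n$ and $L=Cn^3\log^4n$. Again $e^{nL}\ge2^b$, and $L\le Cb^{3/4}\log b$. Apply Proposition 7 and Lemma 4 at time $j=n+1\le J$. ∎

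The same estimate covers real summaries when the rules have bounded sensitivity.

**Corollary 9.** *In the setting of Theorem 8(1), consider a mean-field pooled filter with $\mathcal F=[0,1]^m$. Suppose that $|\mathfrak B_z-\mathfrak B_{z'}|\le\Lambda|z-z'|_\infty$ pointwise, where $\Lambda\ge2$. Then*
$$\liminf_{J\to\infty}\mathcal E_J\ge\exp\!\big(-C[m^{1+2/d}+(m\log\Lambda)^\alpha]\big).$$

**Proof.** Put $b=\lceil C_3(m\log\Lambda+m^{2+2/d})\rceil$. There is a grid of at most $2^b$ points within distance $2^{-b/m}$ of every $z$. Since $\|\delta_v-\delta_{v'}\|_E^2=|v-v'|$, rounding $z$ to this grid changes its error by at most $(\Lambda2^{-b/m})^{1/2}$.

We have $b/m\ge C_3\log\Lambda$ and $b/m\ge C_3^{1-\alpha}b^\alpha$. For large $C_3$, the change is therefore less than half the right side of (4.3). The mean-field part of Lemma 4 completes the proof. ∎

### 4.3 Approximating the Whole Analysis Operator

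Theorem 6 uses the fact that a fixed model reaches only a thin subset of $\mathcal S$. An analysis step meant to serve all dynamics with the given noise and observation map must handle all of $\mathcal S$. Bach et al. (2026, Section 5) propose learning a shared analysis step across models.

**Theorem 10.** *Take the phase-tracking observation map and any positive definite $\Sigma$. For large $b$,*
$$\exp(-Cb^{2/(d+2)})\le\inf\ \sup_{p\in\mathcal S}\operatorname{err}(\mathfrak B_{f(\mathsf Qp)},p)\le\exp(-cb^{2/(d+2)}),$$
*where the infimum is over $b$-bit pooled filters.*

**Proof.** Discard the Fourier coefficients with $|k|>C\sqrt L$, and round the others to accuracy $e^{-CL}$. This shows that $\mathcal S$ has an $e^{-L}$-net in $\mathsf H$ with at most $\exp(CL^{1+d/2})$ points. Sampling from $\mathsf B_yp^z$, with $p^z$ the nearest net point, proves the upper bound.

For the lower bound, put $\ell=\lceil b^{1/(d+2)}\rceil$ and $n=\ell^d$. Consider the densities
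$$\varphi*\Big(1+\sum_{k\in\{1,\dots,\ell\}^d}t_k\cos2\pi k\cdot v\Big),$$
where each $t_k\in[0,1/n]$ is a multiple of $e^{-\ell^2}/n$. There are more than $e^{n\ell^2}>2^b$ of them, so two receive the same summary. One of their Fourier coefficients differs by at least $e^{-C\ell^2}$. The corresponding Fourier mode is a polynomial of order $d\ell$ in $h$. By (3.2), the common rule has error at least $e^{-C'\ell^2}$ on one of the two densities. ∎

## 5 Conclusion and Future Work

In the doubling-angle model, continuous pooled filters of fixed width cannot satisfy the realizability assumption. For general models on the torus, the assumption can be replaced by a time-uniform approximation bound with exponent $(d+2)/(2d+2)$, and phase tracking shows that this exponent is optimal. The construction discards the individual particle positions after computing the summary. In phase tracking, retaining them cannot improve the exponent.

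The results have several limitations:

- They are asymptotic, and their constants depend on the dimension and the noise levels.
- The upper bounds control the size of the summary, but not the size of a network that computes it.
- The quantitative doubling-angle bound excludes a null set of noise levels, loses a logarithm, and controls the cumulative error rather than its long-time average.

Two extensions remain open. One is to noncompact models such as the Lorenz systems. The other is to summaries that may read the current observation, for which Proposition 3 no longer controls the full observation law.

## Appendix A. Auxiliary Results

We use two classical estimates.

*Remez inequality* (Brudnyi and Ganzburg, 1973). If $K\subset\mathbb R^M$ is a convex body, $E\subset K$ has positive measure, and $P$ is a real polynomial of degree at most $D$, then
$$\sup_K|P|\le(4M|K|/|E|)^D\sup_E|P|.$$

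*Cartan estimate* (see Levin, 1996, Lecture 11). Let $F$ be holomorphic on the unit disc, with $|F|\le e^Q$ and $|F(z_0)|\ge e^{-Q}$ for some $|z_0|\le1/2$. Let $0<\vartheta<1$ and $0<\delta<1/2$. Then $|F|\ge\exp(-C_\vartheta Q\log(1/\delta))$ on $|z|\le\vartheta$, outside discs whose radii sum to at most $\delta$.

**Lemma 11.** *Fix $C_0$. Let $n$ be large, $n\le M\le C_0n$, $n\le L\le n^4$ and $r=n^{-3}$. Let $G$ be a $\mathbb C^n$-valued map, holomorphic near the closed unit polydisc of $\mathbb C^M$, with $|G|_\infty\le2$. Suppose that an $n\times n$ minor of $DG$ has modulus at least $e^{-nL}$ at a complex point $y_*$ with $|y_*|_\infty\le r$. Then, for every $\mathcal W\subset\mathbb C^n$ with at most $e^{nL}$ points,*
$$\operatorname{dist}_\infty(G(y),\mathcal W)\ge e^{-15L}$$
*on at least half of $K=[-r,r]^M$.*

**Proof.**

*Step 1: Reduction to a real map.* Write $G_k=G_k'+iG_k''$, where both terms are holomorphic, bounded by 2, and real at real points. By multilinearity in the rows, some choice of one term for each $k$ has a minor $\Delta$ with $|\Delta(y_*)|\ge2^{-n}e^{-nL}\ge e^{-2nL}$. Taking the corresponding real or imaginary parts of $\mathcal W$, we may assume that $G$ is real on $K$.

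*Step 2: The minor is rarely small.* Cauchy's estimates give $|\Delta|\le4^nn!\le e^{nL}$ on the polydisc of radius $1/2$. Let $P$ be the Taylor polynomial of $\Delta$ of total degree $D=\lceil4nL/\log n\rceil$. Bounding each homogeneous part gives $|\Delta-P|\le e^{nL}(2r)^D$ on the polydisc of radius $r$.

The polynomial $(s,t)\mapsto P(s\operatorname{Re}y_*+t\operatorname{Im}y_*)$ is bounded by $\sup_K|P|$ on $[-\frac12,\frac12]^2$. Bernstein's growth inequality in each variable gives $|P(y_*)|\le C^D\sup_K|P|$.

Let $E=\{y\in K:|\Delta(y)|\le e^{-13nL}\}$. If $|E|\ge|K|/4$, the Remez inequality implies
$$e^{-2nL}\le(Cn)^D\big(e^{-13nL}+2e^{nL}(2r)^D\big)\le e^{-4nL}+2e^{-3nL}.$$
Here we used $(Cn)^D\le e^{9nL}$ and $2Cnr\le1/n$. This is false for large $n$, so $|E|<|K|/4$.

*Step 3: Counting preimages.* Fix the $M-n$ variables that do not index the columns of the minor. For $w\in\mathcal W$, let $A_w$ be the part of this slice of $K\setminus E$ on which $|G-w|_\infty\le e^{-15L}$.

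Let $\tilde G$ be the Taylor polynomial of $G$ of degree $n^6$. Replacing $G$ by $\tilde G$ changes the map and its minor by at most $e^{-n^6}$ on $K$. On $A_w$, the minor of $\tilde G$ therefore has modulus at least $\frac12e^{-13nL}$, and $|\tilde G-w|_\infty\le2e^{-15L}$.

By Bézout's theorem, each point has at most $n^{6n}$ nondegenerate preimages under $\tilde G$ in the slice. The area formula gives
$$|A_w|\le2e^{13nL}n^{6n}(4e^{-15L})^n .$$
Summing over $w$ and dividing by $(2r)^n$ bounds the relative volume by $2(2n^9e^{-L})^n\le1/4$. Integrate over the slices and add the volume of $E$. ∎

## Appendix B. Jacobians of the Two Models

### B.1 Phase Tracking

**Lemma 12.** *Consider phase tracking under (2.2). Let $\ell$ be large, $I=\{0,\dots,\ell-1\}^d$, $n=\ell^d$ and $T=n+2$. Let $G_p$ record the Fourier coefficients with indices $k+\mathbf e$, $k\in I$. Then every $p\in\mathcal S$ is $(n,C\ell^{d+2})$-regular.*

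These Fourier modes are polynomials of order $d\ell\le dn$ in $h$ and have modulus one, as Subsection 4.2 requires.

**Proof.** Put $\zeta=(e^{2\pi iv_l})_{l\le d}$. Since $|h|^2$ is constant, the complex observation $\gamma^2(a_l,ia_l)_{l\le d}$ has likelihood proportional to $e^{a\cdot\zeta}$.

*Step 1: The oldest observation.* Give $y_1$ the parameter $a\in\mathbb C^d$, and let $u_k(a)$ be the $k$th Fourier coefficient of $e^{a\cdot\zeta}p$. On the polydisc of radius $r=n^{-6}$, we have $|u_k|\le2$ and $|u_0|\ge1/2$.

For $k\in I$, the coefficient of $a^k$ in $u_k$ is $\hat p(0)/k!=1/k!$. By Cauchy's estimate, $|u_k|\ge e^{-C\ell\log n}$ somewhere in the polydisc of radius $r/2$.

The function $\log(|u_k|/2)$ is nonpositive and subharmonic in each variable. The Poisson kernel at half radius is at least $1/3$. Hence the mean of this function over $|a_1|=\dots=|a_d|=r$ is at least $-C\ell\log n$. Summing over $k$, we can fix $a$ on this torus so that
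$$\prod_{k\in I}|u_k(a)|\ge e^{-Cn\ell\log n}. \tag{B.1}$$

*Step 2: A Vandermonde matrix.* For $1\le t\le n+1$, give $y_{T+1-t}$ the parameter $\beta_t\mathbf e$. This observation is followed by $t$ prediction steps. Let $U$ be the final unnormalized forecast. Prediction multiplies coefficient $k$ by $\lambda_k$, and multiplication by $\zeta_1$ shifts the index by $\mathbf e$. At $\beta=0$, we therefore have $\hat U(0)=u_0$ and
$$\partial_{\beta_t}\hat U(k+\mathbf e)=\lambda_k^Tu_k\,x_k^t,\qquad x_k=\frac{\lambda_{k+\mathbf e}}{\lambda_k}=e^{-2\pi^2(2k^\top\Sigma\mathbf e+\Sigma_{11})}.$$
Let $I'=I\cup\{-\mathbf e\}$. For $k\in I'$, the numbers $x_k$ lie in $[e^{-C\ell},e^{C\ell}]$. By (2.2), they are separated by at least $e^{-C\ell}$.

Append the row $(x_{-\mathbf e}^t)_t$ to the $n\times(n+1)$ Jacobian of the ratios $\hat U(k+\mathbf e)/\hat U(0)$ with respect to $\beta$. Differentiating the denominator contributes only multiples of this row. The resulting determinant is thus, up to sign,
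$$u_0^{-n}\Big(\prod_{k\in I}\lambda_k^Tu_k\Big)\det(x_k^t)_{k\in I',\,1\le t\le n+1}.$$
The last factor has modulus at least $e^{-C\ell n^2}$, and $\prod_{k\in I}\lambda_k^T\ge e^{-C\ell^2n^2}$. With (B.1), the determinant has modulus at least $e^{-C\ell^2n^2}$.

Expansion along the appended row gives an $n\times n$ minor with a bound of the same form. Each $\partial_{\beta_t}$ is a fixed linear combination of two coordinate derivatives in $y$. Multilinearity in the columns therefore gives a minor of $DG_p$ at a further cost of $C^n$. Finally, $\ell^2n^2=n\ell^{d+2}$, and the chosen point has $|y|_\infty\le\gamma^2n^{-6}\le n^{-5}$. ∎

### B.2 The Doubling-Angle Model

Put $x=\cos2\pi v$, $\tau=e^{-2\pi^2\sigma^2}$ and $a_j=y_j/\gamma^2$. The likelihood is proportional to $w_a=\exp(ax-x^2/(2\gamma^2))$. The unnormalized forecasts are $u_1=1$ and $u_{j+1}=\mathsf P(w_{a_j}u_j)$. Write
$$V_j=(u_j,\partial_{a_1}u_j,\dots,\partial_{a_{j-1}}u_j).$$
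All these functions are even and real analytic. Acting componentwise,
$$V_{j+1}=\mathsf P\big(w_{a_j}\cdot(V_j,\,xu_j)\big). \tag{B.2}$$

**Lemma 13.** *For all $\sigma,\gamma>0$ and $j\ge1$, there is a real history at which the $j+1$ functions $(V_j,xu_j)$ are linearly independent. Near this history, the map to $p_j$ is an immersion, and hence locally injective.*

**Proof.** For $j=1$, the functions are $1$ and $x$. Suppose that the claim holds at $j$, and fix the corresponding history. The span $X$ of $(V_j,xu_j)$ has a basis $f_0,\dots,f_j$ with $f_i(v)\sim v^{2k_i}$ at zero, where the $k_i$ are distinct. As $a=a_j\to+\infty$, Laplace's method gives
$$\int_{-1/2}^{1/2}v^{2l}f_iw_a\,dv\sim e^{a-1/(2\gamma^2)}\,\Gamma(k_i+l+\tfrac12)\,(2\pi^2a)^{-k_i-l-1/2}.$$
The same holds with $|f_i|$ in place of $f_i$.

The matrix $(\Gamma(k_i+l+\frac12))_{0\le i,l\le j}$ is invertible. Indeed, dividing row $i$ by $\Gamma(k_i+\frac12)$ leaves monic polynomials of degree $l$ in $k_i$. For large $a$, the space $w_aX$ therefore contains functions $\nu_0,\dots,\nu_j$ with
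$$\int v^{2l}\nu_i=\delta_{il}\quad(l\le j),\qquad\int v^{2j+2}|\nu_i|=O(a^{i-j-1}).$$
Their odd moments vanish. Taylor expansion of $\varphi(v'-2v)$ in $v$ shows that $\mathsf P\nu_i$ converges uniformly to $4^i\,\partial_v^{2i}\varphi/(2i)!$. Also $u_{j+1}/\int u_{j+1}\to\varphi$.

The functions $\varphi,\partial_v^2\varphi,\dots,\partial_v^{2j}\varphi,x\varphi$ are linearly independent. After division by $\tau^{k^2}$, their $k$th Fourier coefficients are the polynomials $(-4\pi^2k^2)^i$ and the exponentially growing sequence $\frac12(\tau^{1+2k}+\tau^{1-2k})$. By (B.2), the functions $(V_{j+1},xu_{j+1})$ are independent for large $a$.

Finally, independence of $V_j$ says that the differential of $u_j/\int u_j$ is injective. ∎

**Lemma 14.** *Let $T=n$, and let $G_p$ record the moments of $\cos2\pi kv$ for $1\le k\le n$. For every $\gamma>0$ and almost every $\sigma>0$, the density $p=1$ is $(n,Cn^3\log^4n)$-regular for all large $n$.*

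**Proof.** Expand even functions as $u=\sum_{k\ge0}u^{(k)}\psi_k$, where $\psi_k=\cos2\pi kv$. Then
$$(\mathsf Pu)^{(k)}=\tau^{k^2}u^{(2k)}.$$
This formula also defines $\mathsf P$ for complex $|\tau|<1$.

Let $W_j(\tau,a)$ be the determinant formed from coefficients $0,\dots,j-1$ of $V_j$, evaluated with every $a_i=a$. It is holomorphic in both variables. For each $\tau_0<1$, bounding the entries gives
$$|W_{n+1}(\tau,a)|\le\exp\big(C_{\tau_0}n^2(1+|a|)\big),\qquad|\tau|\le\tau_0. \tag{B.3}$$
We bound one Taylor coefficient in $\tau$ at a large value of $a$, and then transfer the bound to small $a$.

*Step 1: Two positive quantities.* Fix $a=\bar a=n^2\log^2n$ and write $w=w_{\bar a}$. For large $n$, we claim that
$$w^{(2k)}\ge2\quad(0\le k\le n),\qquad A_j:=\det\big((w\psi_l)^{(2k)}\big)_{0\le k,l\le j}\ge1\quad(1\le j\le n). \tag{B.4}$$
In $\int w\psi_{2k}$, the interval $|v|\le1/(16n)$ contributes at least $ce^{\bar a}\bar a^{-1/2}$. Its complement contributes at most $e^{\bar a-c\log^2n}$ in modulus. This proves the first claim.

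For the second, $\psi_l$ is a polynomial of degree $l$ in $x$, and $\psi_{2k}$ is a polynomial of degree $k$ in $x^2$. Their leading coefficients are at least one. Andréief's identity, the integral form of the Cauchy–Binet formula, expresses $A_j$ as a constant of size at least $1/(j+1)!$ times
$$\int_{\mathbb T^{j+1}}\prod_{i<i'}(x_i-x_{i'})^2(x_i+x_{i'})\prod_{i=0}^jw(v_i)\,dv,\qquad x_i=\cos2\pi v_i.$$
The integrand is nonnegative when every $x_i\ge0$. The remaining region contributes at most $e^{\bar aj+Cn^2}$ in modulus.

For small $c$, consider the box $v_i\in cn^{-3/2}[2i+1,2i+2]$. There $\sum_i(1-x_i)\le1/2$, and the $x_i$ are separated by at least $n^{-C}$. The box contributes at least $e^{\bar a(j+1/2)-Cn^2\log n}$. This proves (B.4).

*Step 2: The leading term in $\tau$.* Keep $n$ and $a=\bar a$ fixed, and let $\tau\to0$. In this step, implied constants may depend on $n$.

We prove two assertions by induction for $j\le n+1$. First, $W_j\ne0$ for small $\tau\ne0$. Second, the basis $f_0,\dots,f_{j-1}$ of the span of $V_j$ defined by $f_l^{(k)}=\delta_{kl}$ for $k<j$ satisfies
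$$\|f_l-\psi_l\|_\infty=O(\tau^{j^2-l^2}). \tag{B.5}$$
Both are clear for $j=1$.

We have $u_j^{(k)}=O(\tau^{k^2})$ uniformly in $k$, and hence $(xu_j)^{(l)}=O(\tau^{(l-1)^2})$. Consider
$$R=xu_j-\sum_{l<j}(xu_j)^{(l)}f_l=\sum_{k\ge j}(xu_j)^{(k)}\psi_k-\sum_{l<j}(xu_j)^{(l)}(f_l-\psi_l).$$
By (B.5), the last sum is $O(\tau^{(j-1)^2+2})$. For $j\ge2$,
$$u_j^{(j-1)}=\tau^{(j-1)^2}\big((w^{(0)})^{j-2}w^{(2j-2)}+O(\tau)\big).$$
It follows that
$$R=\beta_j\tau^{(j-1)^2}(\psi_j+O(\tau)),$$
where $\beta_1=1$, and $\beta_j=\frac12(w^{(0)})^{j-2}w^{(2j-2)}\ge1$ for $j\ge2$.

Thus $(V_j,xu_j)$ is obtained from a tuple $(\psi_0,\dots,\psi_j)+O(\tau)$ by a change of basis with determinant $W_j\beta_j\tau^{(j-1)^2}$. Multiplying that tuple by $w$ and applying $\mathsf P$ gives the coefficient matrix
$$\tau^{k^2}\big((w\psi_l)^{(2k)}+O(\tau)\big),\qquad k\ge0,\quad 0\le l\le j,$$
where the bracket is bounded uniformly in $k$. By (B.2),
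$$W_{j+1}=W_j\,\beta_j\,\tau^{(j-1)^2+\sum_{k\le j}k^2}\big(A_j+O(\tau)\big).$$
Since $A_j\ne0$, the top square block of the coefficient matrix is invertible. Multiplying on the right by its inverse gives entries $O(\tau^{k^2-l^2})$. This proves (B.5) at $j+1$.

Consequently, the leading Taylor coefficient of $W_{n+1}(\cdot,\bar a)$ is $\prod_{j\le n}\beta_jA_j\ge1$, and it occurs at degree at most $Cn^4$.

*Step 3: Transfer to small observations.* Fix $\tau_0\in(0,1)$, and allow constants to depend on it. By Step 2 and Cauchy's estimate, $|W_{n+1}(\tau_1,\bar a)|\ge e^{-Cn^4}$ for some $\tau_1$ with $|\tau_1|=\tau_0/2$.

Apply the Cartan estimate in $a$ on the disc of radius $2\bar a$. By (B.3), we may take $Q=Cn^4\log^2n$. With $\delta=n^{-10}$, the exceptional discs cannot cover $[-n^{-6},n^{-6}]$. Hence some $a_*$ in this interval satisfies
$$|W_{n+1}(\tau_1,a_*)|\ge e^{-Cn^4\log^3n}.$$

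Now apply the Cartan estimate in $\tau$ on the disc of radius $\tau_0$, with $\vartheta=\tau_0$ and $\delta=n^{-2}$. It gives
$$|W_{n+1}(\tau,a_*)|\ge e^{-Cn^4\log^4n}$$
for all $\tau\in(0,\tau_0^2)$ outside a set of measure at most $2n^{-2}$. By Borel–Cantelli, almost every such $\tau$ satisfies this bound for all large $n$, with $a_*$ depending on $n$. Let $\tau_0$ increase to one along a sequence.

Finally, the components of $G_p$ are $u_{n+1}^{(k)}/(2u_{n+1}^{(0)})$. At $y_1=\dots=y_n=\gamma^2a_*$, their Jacobian determinant is
$$(2\gamma^2)^{-n}\,W_{n+1}(\tau,a_*)\big/\big(u_{n+1}^{(0)}\big)^{n+1}.$$
Since $0<u_{n+1}^{(0)}\le2$ and $|y|_\infty\le n^{-5}$ at this point, the lemma follows. ∎

## References

R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

E. Bach, R. Baptista, E. Calvello, B. Chen and A. Stuart. Learning enhanced ensemble filters. arXiv:2504.17836, 2025.

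E. Bach, R. Baptista, J. Bröcker, B. Chen and A. Stuart. Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497, 2026.

V. Bansal, P. S. Poudel and J. G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703, 2026.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

E. Calvello, S. Reich and A. M. Stuart. Ensemble Kalman methods: a mean-field perspective. *Acta Numerica*, 34, 2025.

A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 290, 1980.

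J. Dugundji. An extension of Tietze's theorem. *Pacific J. Math.*, 1, 1951.

K. Fan, W. Wu, H. Su, Y. Wang, Y. Zhou and C. Zhang. A pretrained model for Bayesian filtering in heterogeneous dynamical systems. arXiv:2610.40437, 2026.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

M. Hazewinkel, S. I. Marcus and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.*, 3, 1983.

A. Horn. On the singular values of a product of completely continuous operators. *Proc. Natl. Acad. Sci. USA*, 36, 1950.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

F. J. N. Jorgensen, R. Baptista, F. Hoffmann and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.

A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.*, 23, 2022.

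F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, 14, 2004.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

Y. Pan, C. Hutter and H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.

G. Sawitzki. Finite dimensional filter systems in discrete time. *Stochastics*, 5, 1981.

A. Spantini, R. Baptista and Y. Marzouk. Coupling techniques for nonlinear ensemble filtering. *SIAM Review*, 64, 2022.

G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57, 1987.
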